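\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\rot}{\mathfrak{R}_{\text{OT}}}
\newcommand{\rvalid}{\mathfrak{R}_{\text{valid}}}
\newcommand{\mvalid}{\mathfrak{M}_{\text{valid}}}
\newcommand{\mot}{\mathfrak{M}_{\text{OT}}}
\newcommand{\cl}{\mathfrak{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\LARGE\bf The Price of Optimality in Valid Transport\\[.3cm] from an Unknown Source}

\vspace{.25in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A transport map estimator can be judged by its distance to the optimal transport (OT) map, or by its distance to the nearest valid map. For a known source, Balakrishnan (2026) showed that the two problems have the same minimax rate whenever the OT map is stable. We show that this equivalence fails when the source is observed through $m$ samples, and we determine by how much. We work with smooth positive densities on the cube in dimension $d\geq3$, where all OT maps are uniformly stable. In this model the two risks are in conflict. If an estimator has OT risk $\eps\to0$, and $\sqrt\eps$ is large compared to the usual bandwidth, then its valid map risk is at least $(c_d-o(1))\,m^{-1}\eps^{1-d/2}$. The constant $c_d$ is the Coulomb energy of a ball, does not depend on the smoothness, and is attained for a uniform target. We also find the frontier between the two risks, up to constants, when both distributions are sampled. Finally, we show that among $L$-Lipschitz estimators the source contributes exactly $L^{2-d}$ times its Wasserstein estimation rate. Sub-optimal maps therefore have a polynomial statistical advantage even in the stable regime.
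\end{abstract}

\section{Introduction}

Transport maps are often learned when the distribution to be moved is itself known only through data. Domain adaptation moves one sampled population onto another \cite{courty}. Normalizing flows and multivariate ranks move the data distribution onto a fixed reference, such as the uniform distribution \cite{papamakarios,debsen}. A fitted map can fail in two ways: it can be far from the optimal transport (OT) map, and it can produce the wrong distribution.

Balakrishnan \cite{valid} recently gave a minimax formulation of the second kind of failure. The \emph{valid map risk} measures the distance from an estimator to the set of all maps that push the source onto the target. For a known source, that work shows that stability of the OT map forces the valid map risk and the OT risk to have the same minimax rate, namely the rate for estimating the target in Wasserstein distance. Its examples in which valid maps are easier to learn rely on unstable OT maps.

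How far does this equivalence extend? The stability bounds behind it apply equally to perturbations of the source \cite{bm}, and with two samples the OT rate is the sum of the two Wasserstein rates \cite{hutter,manole}. One might expect the same answer for valid maps. We show that the answer is quite different. The effect of an unknown source on the valid map risk depends on how close to optimal the estimator is required to be. With $m$ source observations in dimension $d\geq3$, and over a wide range of accuracies, the worst-case risks of every estimator satisfy
\begin{align}
\label{eq:intro}
\rvalid\cdot\rot^{\,d/2-1}\;\geq\;\frac{c_d-o(1)}{m}.
\end{align}
We compute the best constant $c_d$, and we construct an estimator that attains it when the target is uniform.

The mechanism is electrostatic. Sampling leaves $m$ independent errors, each of mass $1/m$, in our knowledge of the source. A map that stays within distance $r$ of the OT map delivers each error to a region of radius about $r$ in the target. To first order the squared Wasserstein distance is a Coulomb energy, and a unit charge confined to radius $r$ has energy at least of order $r^{2-d}$. The total is $r^{2-d}/m$. The best that an estimator can do is to spread each error uniformly over a ball.

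This trade-off has two consequences. An estimator that is rate-optimal for the OT map pays the full cost of estimating the source, even when it is judged only on validity. On the other hand, if the source is rougher than the target, then even with equal sample sizes a slightly sub-optimal estimator has a polynomially smaller valid map risk. This gives a separation on a fixed nonparametric class in which every OT map is stable.

The estimator attaining \eqref{eq:intro} is discontinuous, so we also ask what can be done with $L$-Lipschitz maps. We prove matching bounds showing that the contribution of the source shrinks by exactly the factor $L^{2-d}$. Thus the equivalence of \cite{valid} survives for maps with bounded Lipschitz constants, and it deteriorates at a precise rate as these constants grow.

\subsection{Notation}
Throughout, $d\geq3$, $\Omega=[0,1]^d$, and $\lambda$ is the uniform distribution on $\Omega$. We identify distributions with their densities, and write $T_{f\to g}$ for the quadratic OT map from $f$ to $g$. The Euclidean norm is $|\cdot|$. The unit ball has volume $\omega_d$, and $U$ is a uniform point in it, so that $\E|U|^2=d/(d+2)$. The norm $\|f\|_{C^s}$ is the largest of the sup norms of the derivatives of order less than $s$ and the H\"older seminorms, of exponent $s-\lceil s\rceil+1$, of the derivatives of order $\lceil s\rceil-1$.

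Let $e_k(x)\propto\prod_i\cos(\pi k_ix_i)$, $k\in\mathbb N_0^d$, be the orthonormal cosine basis of $L^2(\Omega)$. For $v$ of mean zero,
\[
\|v\|_{H^{-1}}^2:=\sup_{\|\nabla\phi\|_{L^2(\Omega)}\leq1}\Big(\int_\Omega v\phi\Big)^2=\sum_{k\neq0}\frac{\langle v,e_k\rangle^2}{\pi^2|k|^2}.
\]
The folding map $F:\R^d\to\Omega$ is given by $F(x)_i=\operatorname{dist}(x_i,2\Z)$. It is $1$-Lipschitz, fixes $\Omega$, and satisfies $e_k\circ F=e_k$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the dimension and the parameters of the model. They never depend on the sample sizes, on $\eps$, or on $L$.

\section{Background}

We observe independent samples $X_1,\ldots,X_m\sim\mu$ and $Y_1,\ldots,Y_n\sim\nu$. For $s>0$ and $B>1$, let
\[
\cl^s(B):=\Big\{f:\Omega\to\R\;:\;\|f\|_{C^s}\leq B,\ f\geq1/B,\ \int_\Omega f=1\Big\}.
\]
This class is convex, and it is compact in the sup norm. It is the H\"older version of the model in \cite[Corollary 1]{valid}. We fix $s,t>0$ and $B$, drop $B$ from the notation, and assume that $\mu\in\cl^s$ and $\nu\in\cl^t$. The bandwidth for the source and the two Wasserstein estimation rates are
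\[
h_m:=m^{-\frac1{2s+d}},\qquad a_m:=m^{-\frac{2(s+1)}{2s+d}}=h_m^{2s+2}=\frac{h_m^{2-d}}m,\qquad b_n:=n^{-\frac{2(t+1)}{2t+d}}.
\]

\subsection{The Constrained Minimax Framework}
An estimator $\widehat T:\Omega\to\R^d$ is a measurable map built from the data, which may include independent auxiliary randomness. With $T_0=T_{\mu\to\nu}$, the two risks of \cite{valid} are
\[
\rot(\widehat T)=\E\int|\widehat T-T_0|^2\,d\mu,\qquad
\rvalid(\widehat T)=\E\inf_{T_\#\mu=\nu}\int|\widehat T-T|^2\,d\mu.
\]
By \cite[Lemma 2]{valid},
\begin{align}
\label{eq:projection}
\E W_2^2(\widehat T_\#\mu,\nu)\leq\rvalid(\widehat T)\leq\rot(\widehat T),
\end{align}
and the first inequality is an equality when $\widehat T_\#\mu$ is absolutely continuous. Let $\mot$ and $\mvalid$ be the minimax risks over $\cl^s\times\cl^t$. We study two constrained versions of the latter:
\begin{align*}
\mvalid(\eps)&:=\inf\Big\{\sup_{\mu,\nu}\rvalid(\widehat T)\;:\;\sup_{\mu,\nu}\rot(\widehat T)\leq\eps\Big\},\\
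\mvalid^{\Lip}(L)&:=\inf\Big\{\sup_{\mu,\nu}\rvalid(\widehat T)\;:\;\Lip(\widehat T)\leq L\text{ almost surely}\Big\}.
\end{align*}
If the source is known, a plug-in estimator is rate-optimal for both risks at once, and neither constraint has any effect on the rate.

\subsection{Two-Sample Estimation of Transport Maps}
Our model lies entirely in the stable regime. The next lemma combines the periodic regularity theory of \cite{cordero,manole}, a reflection argument as in \cite{jhaveri}, and the stability bound of \cite{bm}.

\begin{lemma}[Regularity and stability]
\label{lem:stability}
Let $0<\alpha<1$ and $A>1$. There is a constant $C$ such that for all $f,g,f',g'\in\cl^\alpha(A)$:
\begin{enumerate}
\item[(i)] $T_{f\to g}$ is a diffeomorphism of $\Omega$, with $\|T_{f\to g}\|_{C^{1+\alpha}}\leq C$ and $C^{-1}I\preceq\nabla T_{f\to g}\preceq CI$;
\item[(ii)] $\int|T_{f'\to g'}-T_{f\to g}|^2f\leq C\{W_2^2(f',f)+W_2^2(g',g)\}$.
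\end{enumerate}
\end{lemma}

\noindent Both $\cl^s$ and $\cl^t$ are contained in such a class $\cl^\alpha(A)$. We also use a standard consequence of the Benamou--Brenier formula \cite{benamou,peyre}: if $f,g$ are densities on $\Omega$ with $f,g\geq c>0$, then
\begin{align}
\label{eq:negative}
W_2^2(f,g)\leq c^{-1}\|f-g\|_{H^{-1}}^2.
\end{align}
The following rates are well known. See \cite{nwb,manole} for the first.

\begin{lemma}[Pilot estimators]
\label{lem:pilot}
For each of the following properties there is an estimator $\widetilde f\in\cl^s$, based on $m$ observations from $f$, that satisfies it uniformly over $f\in\cl^s$:
\[
\text{(i)}\quad\E W_2^2(\widetilde f,f)\lesssim a_m;\qquad\qquad
\text{(ii)}\quad\E\|\widetilde f-f\|_2^\ell\leq C_\ell h_m^{s\ell}\ \text{ for all }\ell\geq1.
\]
\end{lemma}

\noindent It follows that the plug-in map $T_{\widetilde f\to\widetilde g}$ has both risks $\lesssim a_m+b_n$.

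Apart from \cite{valid}, the closest work to ours is that of Nietert and Goldfeld \cite{nietert}. They score a stochastic map by the sum of its excess transport cost and the Wasserstein error of its output. They note that the two terms could be weighted differently, and they study equal weights. Their rounding estimator coarsens the source before transporting it, which is also the idea behind our upper bounds. More generally, smoothing and entropic regularization are known to give parametric rates, with constants that blow up as the regularization vanishes \cite{genevay,goldfeld,rigollet}. Those results concern particular regularizers. We are not aware of an earlier lower bound on the trade-off that applies to all estimators, or of a minimax rate for valid maps in terms of their Lipschitz constant.

\section{Main Results}
Section~\ref{sec:structural} develops the inequality behind all of our lower bounds. Section~\ref{sec:frontier} uses it to find the frontier between the two risks, and Section~\ref{sec:separation} gives the resulting separations, first for general maps and then for Lipschitz maps. The proofs are in Appendix~\ref{app:proofs}.

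\subsection{Structural Results}
\label{sec:structural}
The usual reduction from estimation to testing is not available here, because one map can be almost valid for all sources simultaneously. We instead exhibit a random test function that detects the difference between $\widehat T_\#\mu$ and the target. This combines the integration by parts in the van Trees inequality \cite{gill} with the linearized dual bound used in random matching \cite{ast}.

The target is $\lambda$, and the source is a random perturbation of $\lambda$. Fix a smooth function $0\leq\psi\leq1$ with compact support in $(-\frac12,\frac12)^d$ and with $\beta:=\int\psi>0$. Given a constant $\Lambda\geq1$, let $h=1/\lfloor1/(\Lambda h_m)\rfloor$. Divide $\Omega$ into cells $\Omega_j$ with side $h$ and centers $x_j$, and set
\begin{align}
\label{eq:prior}
\psi_j(x)=\psi\Big(\frac{x-x_j}h\Big),\qquad f_\theta=1+\sum_j\theta_j(\psi_j-\beta h^d),\qquad|\theta_j|\leq\tau:=c_0h^s.
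\end{align}
We choose $c_0$, depending only on $\psi$ and the model, so that $f_\theta\in\cl^s$ and $|f_\theta-1|\leq2\tau\leq\frac12$. The variables $\theta_j/\tau$ are drawn independently from the density $w(z)\propto\exp(-1/(1-z^2))$ on $(-1,1)$, and then $X_1,\ldots,X_m$ are drawn from $f_\theta$.

\begin{lemma}[A van Trees inequality for valid maps]
\label{lem:main}
Fix $\psi$, a number $\delta>0$ and a nonnegative $u\in C_c^\infty(\R^d)$. There are $\Lambda$, $r_0>0$ and $m_0$ such that the following holds for $m\geq m_0$ and $h\leq r\leq r_0$. Let the map $\widehat T:\Omega\to\Omega$, the set of cells $\mathcal J$ and the points $(z_j)_{j\in\mathcal J}$ be any measurable functions of the data. Suppose that every ball of radius $r$ contains $z_j$ for at most $2(3r/h)^d$ indices $j$. Then
\[
(1+\delta)\,m\,r^{d-2}\;\E W_2^2(\widehat T_\#f_\theta,\lambda)\;\geq\;
2\,\E\sum_{j\in\mathcal J}\int u\Big(\frac{\widehat T(x)-z_j}r\Big)\psi_j(x)\,dx-\|\nabla u\|_2^2-\delta.
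\]
\end{lemma}

\noindent In words, an estimator that keeps the image of each cell concentrated at scale $r$ pays a multiple of $r^{2-d}/m$. To get the right constant we take $u$ close to the Newtonian potential of the uniform distribution on the unit ball,
\[
u_*(y):=\begin{cases}\dfrac1{2(d-2)\omega_d}-\dfrac{|y|^2}{2d\omega_d},&|y|\leq1,\\[1em]\dfrac{|y|^{2-d}}{d(d-2)\omega_d},&|y|>1.\end{cases}
\]
The next lemma is the classical certificate that a ball minimizes Coulomb energy under a second moment constraint (see, for instance, \cite{chafai}). Write $\chi(\xi):=\E\cos(\xi\cdot U)$.

\begin{lemma}[The energy of a ball]
\label{lem:ball}
We have $u_*(y)\geq u_*(0)-|y|^2/(2d\omega_d)$ for all $y\in\R^d$. Moreover,
\[
\mathcal E_d:=\frac2{(d^2-4)\omega_d}=u_*(0)-\frac{\E|U|^2}{2d\omega_d}=\|\nabla u_*\|_2^2=\frac1{(2\pi)^d}\int_{\R^d}\frac{\chi(\xi)^2}{|\xi|^2}\,d\xi.
\]
\end{lemma}

\subsection{The Frontier between Validity and Optimality}
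\label{sec:frontier}
Rescaling the ball to have unit second moment gives the constant
\[
c_d:=\frac2{(d^2-4)\,\omega_d}\Big(\frac d{d+2}\Big)^{d/2-1}.
\]
Lemmas~\ref{lem:main} and~\ref{lem:ball} lead to our main lower bound.

\begin{theorem}[The price of optimality]
\label{thm:lower}
Let the target be $\lambda$. For every $\delta\in(0,1)$ there are $C$, $\eps_0>0$ and $m_0$ such that, for $m\geq m_0$ and $\eps\leq\eps_0$, every estimator with $\sup_{\mu\in\cl^s}\rot(\widehat T)\leq\eps$ satisfies
\[
\sup_{\mu\in\cl^s}\rvalid(\widehat T)\;\geq\;\frac{(1-\delta)\,c_d}{m\,(\sqrt\eps+Ch_m)^{d-2}}.
\]
\end{theorem}

\noindent The proof uses the hypothesis only to keep $\widehat T$ near the identity when the source is near $\lambda$. The theorem therefore remains true if $\rot$ is replaced by the excess transport cost $\E\int|\widehat T(x)-x|^2d\mu-W_2^2(\mu,\lambda)$. It also holds for stochastic maps, with the losses of \cite[Section 2.1 and Appendix B]{valid}: one replaces each function of $\widehat T(x)$ in the proof by its average under the kernel. In particular, it applies to entropic plans and to every other regularization of OT.

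The bound cannot be improved, either in its order or in its constant.

\begin{theorem}[The frontier]
\label{thm:frontier}
\leavevmode
\begin{enumerate}
\item[(i)] There are $C$ and $\eps_0>0$ such that, for all large $m,n$ and all $C(a_m+b_n)\leq\eps\leq\eps_0$,
\[
\mvalid(\eps)\asymp b_n+\min\Big\{a_m,\ \frac{\eps^{1-d/2}}m\Big\}.
\]
\item[(ii)] Suppose that the target is known to be $\lambda$. If $\eps_m\to0$ and $\eps_m/h_m^2\to\infty$, then
\[
\lim_{m\to\infty}m\,\eps_m^{d/2-1}\,\mvalid(\eps_m)=c_d.
\]
\end{enumerate}
\end{theorem}

\noindent The estimator in (ii) has three steps. It applies a pilot estimate of the OT map, scatters the result uniformly over a ball, and then uses fresh observations to correct the distribution of the scattered points. The scattering is driven by the low-order digits of the input, so the final result is a deterministic map.

The frontier begins with a long plateau. For a known target, the OT risk must exceed its minimax value $a_m$ by the polynomial factor $h_m^2/a_m=m^{2s/(2s+d)}$ before the rate of the valid map risk improves at all. Past that point the smoothness of the source plays no role, and the valid map risk approaches the parametric rate $1/m$ as $\eps$ approaches a constant.

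\subsection{Separations in the Stable Regime}
\label{sec:separation}

\subsubsection{A Polynomial Separation for a Fixed Class}
If the constraint is removed entirely, the source disappears from the rate. This end of the frontier is elementary. The low-order digits of a point drawn from a smooth density are nearly uniform, a fact that goes back to Poincar\'e (see \cite{engel}).

\begin{corollary}[Separation under stability]
\label{cor:separation}
For all large $m,n$ we have $\mot\asymp a_m+b_n$ and $\mvalid\asymp b_n$. In particular, if $m=n$ and $t>s$, then
\[
\frac{\mot}{\mvalid}\asymp n^{\frac{d-2}{2s+d}-\frac{d-2}{2t+d}}.
\]
In this case the smallest OT risk compatible with a valid map risk of order $b_n$ is of order $n^{-2/(2t+d)}$.
\end{corollary}

\noindent The classes in \cite[Theorems 1 and 2]{valid} change with $n$ and consist of unstable problems. Here the class is fixed, and all Brenier potentials are uniformly smooth and strongly convex. The optimal valid map rate is attained by an estimator that is consistent for the OT map, but no estimator is rate-optimal for both risks.

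\subsubsection{The Exact Separation for Lipschitz Maps}
An $L$-Lipschitz map sends a cell of side $h_m$ into a ball of radius of order $Lh_m$. Lemma~\ref{lem:main} then gives a cost of order $(Lh_m)^{2-d}/m=L^{2-d}a_m$. To match it, we fold the cube onto itself about $L$ times in each direction, so that errors from different regions average out. A fixed folding can resonate with the bias of the pilot estimator. We prevent this with a random change of coordinates, using a transversality argument in the spirit of \cite{peres}.

\begin{lemma}[Random shears flatten the spectrum]
\label{lem:shear}
There is a random smooth $2$-Lipschitz map $\Phi:\R^d\to\R^d$ that commutes with integer translations, preserves the uniform distribution on $\R^d/\Z^d$, and satisfies
\[
\E\Big|\int_\Omega v(y)\,e^{2\pi i\,k\cdot\Phi(y)}\,dy\Big|^2\leq C|k|^{-d}\|v\|_2^2
\]
for all $v\in L^2(\Omega)$ and all $k\in\Z^d\setminus\{0\}$.
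\end{lemma}

\begin{theorem}[Lipschitz valid maps]
\label{thm:lipschitz}
There are $L_0$ and $c>0$ such that, for all large $m,n$ and all $L_0\leq L\leq c/h_m$,
\[
\mvalid^{\Lip}(L)\asymp b_n+L^{2-d}a_m.
\]
\end{theorem}

\noindent For bounded $L$ this is the OT rate, so the equivalence of \cite{valid} holds in the two-sample problem among such estimators. At $L\asymp m^{1/(2s+d)}$ the source contributes only the parametric rate $1/m$.

\section{Discussion}
The source and the target enter OT map estimation symmetrically, but they enter valid map estimation very differently. The target must be learned, as \cite{valid} shows. Errors in the source can instead be averaged away, and our results give the exact cost of doing so, in optimality and in regularity. Instability is therefore not the only statistical reason to prefer a sub-optimal map. A second reason appears whenever the source is the harder of the two distributions to estimate.

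Some questions remain. We have computed the sharp constant only for the uniform target. Our two lower bounds apply together to an estimator that is both Lipschitz and nearly optimal, but we have not shown that one estimator attains both. Finally, the maps in Theorem~\ref{thm:lipschitz} are many-to-one. The lower bound covers invertible maps such as normalizing flows, and we do not know whether diffeomorphisms of the cube can match it.

\appendix

\section{Detailed Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:stability}}
The functions $f\circ F$ and $g\circ F$ are $2\Z^d$-periodic and satisfy the same bounds as $f$ and $g$. The periodic OT problem between them has a convex potential $\varphi$, unique up to a constant, such that $\varphi-|x|^2/2$ is periodic \cite{cordero}. The $C^{1+\alpha}$ norm of $\nabla\varphi$ on $\Omega$ is bounded in terms of $d,\alpha,A$ \cite[Section 2.2]{manole}. The Monge--Amp\`ere equation bounds $\det\nabla^2\varphi$ from below, and hence bounds $\nabla^2\varphi$ from below.

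By uniqueness, $\varphi$ is even in each coordinate. Together with periodicity, this gives $\partial_i\varphi(x)=x_i$ whenever $x_i\in\Z$. Since $\partial_i\varphi$ is strictly increasing in $x_i$, the diffeomorphism $\nabla\varphi$ maps $\Omega$ onto itself. Its restriction to $\Omega$ is the gradient of a convex function and pushes $f$ to $g$, so it equals $T_{f\to g}$. This proves (i).

Under the Hessian bounds in (i), Theorem 3 of \cite{bm} gives (ii) with the integral taken against $f'$. It remains to note that $f\leq A^2f'$. \qed

\subsection{Proof of Lemma~\ref{lem:pilot}}
Let $\Pi_j$ be the $L^2$ projection onto functions that are polynomials of degree less than $s$ on each dyadic cube of side $2^{-j}$. Let $\mu_m$ be the empirical measure. Since $\|\Pi_j\delta_x\|_2\lesssim2^{jd/2}$, the moment inequality for sums of bounded independent vectors in a Hilbert space gives
\[
\E\|\Pi_j(\mu_m-f)\|_2^\ell\leq C_\ell(2^{jd}/m)^{\ell/2}.
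\]
Choose $J$ with $2^{-J}\asymp h_m$. Then $\|f-\Pi_Jf\|_2\lesssim h_m^s$ and $2^{Jd}/m\asymp h_m^{2s}$. Projecting $\Pi_J\mu_m$ onto the convex set $\cl^s$ in $L^2$ proves (ii).

By the Poincar\'e inequality, a function with mean zero on each dyadic cube of side $2^{-j}$ has $H^{-1}$ norm at most $C2^{-j}$ times its $L^2$ norm. Apply this to $f-\Pi_Jf$, to $\Pi_0(\mu_m-f)$, and to each $(\Pi_{j+1}-\Pi_j)(\mu_m-f)$. Since $d\geq3$,
\[
\big(\E\|\Pi_J\mu_m-f\|_{H^{-1}}^2\big)^{1/2}\lesssim h_m^{s+1}+\sum_{j\leq J}2^{-j}\sqrt{2^{jd}/m}\lesssim h_m^{s+1}.
\]
Projecting onto $\cl^s$ in $H^{-1}$ and using \eqref{eq:negative} proves (i). \qed

\subsection{Proof of Lemma~\ref{lem:main}}
Write $\eta=\widehat T_\#f_\theta$ and $W=W_2(\eta,\lambda)\leq\sqrt d$. In this proof $C$ may depend on $u$ and $\psi$. For any $\phi\in C_c^\infty(\R^d)$, Taylor's formula along an optimal coupling gives
\[
\int\phi\,d(\eta-\lambda)\leq\|\nabla\phi\|_{L^2(\lambda)}W+\tfrac12\|\nabla^2\phi\|_\infty W^2.
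\]
Consequently,
\begin{align}
\label{eq:dual}
(1+\|\nabla^2\phi\|_\infty)\,W^2\geq2\int\phi\,d(\eta-\lambda)-\|\nabla\phi\|_{L^2(\lambda)}^2.
\end{align}

\paragraph{The test function.}
Let $S_j$ be the derivative in $\theta_j$ of the log posterior density:
\[
S_j=\sum_{i=1}^m\frac{\psi_j(X_i)-\beta h^d}{f_\theta(X_i)}+\frac1\tau\,\frac{w'}w\Big(\frac{\theta_j}\tau\Big).
\]
The posterior density vanishes to infinite order at the boundary of its support. Integrating by parts in $\theta_j$, with the data held fixed, gives
\begin{align}
\label{eq:parts}
\E[S_jH\mid\text{data}]=-\E[\partial_{\theta_j}H\mid\text{data}]
\end{align}
whenever $H$ is affine in $\theta$ or is one of the $S_l$. Define
\[
u_j(y)=r^{2-d}u\Big(\frac{y-z_j}r\Big),\qquad\phi=-\frac1m\sum_{j\in\mathcal J}S_ju_j.
\]
By the assumption on the $z_j$, each point lies in the support of at most $C(r/h)^d$ of the $u_j$. Hence
\begin{align}
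\label{eq:overlap}
\sup_y\sum_{j\in\mathcal J}|\nabla^\ell u_j(y)|\leq Ch^{-d}r^{2-\ell},\qquad\ell=0,1,2.
\end{align}
We now take the expectation of each term of \eqref{eq:dual}.

\paragraph{The linear term.}
Given the data, $H=\int u_j(\widehat T)f_\theta-\int u_j\,d\lambda$ is affine in $\theta$. By \eqref{eq:parts} and then \eqref{eq:overlap},
\begin{align}
\label{eq:linear}
m\,r^{d-2}\,\E\int\phi\,d(\eta-\lambda)
&=r^{d-2}\,\E\sum_{j\in\mathcal J}\int_\Omega u_j(\widehat T)(\psi_j-\beta h^d)\notag\\
&\geq\E\sum_{j\in\mathcal J}\int u\Big(\frac{\widehat T-z_j}r\Big)\psi_j-Cr^d.
\end{align}

\paragraph{The quadratic term.}
Let $\kappa=(-\log w)''$. This function is nonnegative and $\int\kappa w<\infty$. Applying \eqref{eq:parts} with $H=S_l$ and summing over $j,l\in\mathcal J$ gives
\begin{align*}
m^2\,\E\|\nabla\phi\|_{L^2(\lambda)}^2
&=\E\sum_{i=1}^m\frac1{f_\theta(X_i)^2}\Big\|\sum_{j\in\mathcal J}\big(\psi_j(X_i)-\beta h^d\big)\nabla u_j\Big\|_{L^2(\lambda)}^2\\
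&\qquad+\frac1{\tau^2}\,\E\sum_{j\in\mathcal J}\kappa\Big(\frac{\theta_j}\tau\Big)\|\nabla u_j\|_{L^2(\lambda)}^2.
\end{align*}
For each $i$, at most one $\psi_j(X_i)$ is nonzero, and it is at most $1$. We also have $\|\nabla u_j\|_{L^2(\lambda)}\leq r^{1-d/2}\|\nabla u\|_2$, and $|\beta h^d\sum_j\nabla u_j|\leq Cr$ by \eqref{eq:overlap}. There are $h^{-d}$ cells, so
\begin{align}
\label{eq:quadratic}
m\,r^{d-2}\,\E\|\nabla\phi\|_{L^2(\lambda)}^2\leq\frac{(\|\nabla u\|_2+Cr^{d/2})^2}{(1-2\tau)^2}+\frac C{mh^d\tau^2}.
\end{align}
Here $mh^d\tau^2=c_0^2(h/h_m)^{2s+d}\geq c_0^2\Lambda^{2s+d}$.

\paragraph{The remainder.}
Given $\theta$, the summands in $S_j$ are independent and centered. They are bounded by $2$ and have variance at most $2h^d$. The variable $(w'/w)(\theta_j/\tau)$ has all moments, and $\tau^{-2}\leq Cmh^d$. Rosenthal's inequality therefore gives $\E|S_j|^\ell\leq C_\ell(mh^d)^{\ell/2}$ for all $\ell\geq2$. By \eqref{eq:overlap}, $\|\nabla^2\phi\|_\infty\leq C\max_j|S_j|/(mh^d)$, so
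\[
\E\|\nabla^2\phi\|_\infty^\ell\leq C_\ell\,h^{-d}(mh^d)^{-\ell/2}.
\]
Since $mh^d\geq m^{2s/(2s+d)}$, we can fix $\ell$ so that this is $O(m^{-2})$. Using $x\leq\delta+\delta^{1-\ell}x^\ell$ and $W^2\leq d$, we obtain
\begin{align}
\label{eq:remainder}
\E\big[\|\nabla^2\phi\|_\infty W^2\big]\leq\delta\,\E W^2+C_\delta m^{-2}.
\end{align}
Insert \eqref{eq:linear}, \eqref{eq:quadratic} and \eqref{eq:remainder} into \eqref{eq:dual}. The error terms total at most $\delta$ if we take $\Lambda$ large, then $r_0$ small, and then $m_0$ large. \qed

\subsection{Proof of Lemma~\ref{lem:ball}}
As a function of $|y|^2$, the potential $u_*$ is continuously differentiable, affine on $[0,1]$, and convex on $[1,\infty)$. It therefore lies above its affine part, which is the first claim. Next, $-\Delta u_*$ is the density of $U$. Integration by parts gives
\[
\|\nabla u_*\|_2^2=\E u_*(U)=\frac1{2(d-2)\omega_d}-\frac1{2(d+2)\omega_d}=\mathcal E_d.
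\]
The last identity in the lemma is Plancherel's theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Projecting $\widehat T$ onto $\Omega$ does not increase either risk, so we may assume that it takes values in $\Omega$. Choose $\psi$ with $\beta\geq1-\delta$. Let $u$ be a sufficiently fine mollification of $(u_*-\delta/2)_+$. Then $u$ is smooth, nonnegative and compactly supported, with
\[
u\geq u_*-\delta,\qquad\|\nabla u\|_2^2\leq\mathcal E_d.
\]
We apply Lemma~\ref{lem:main} with all cells and with $z_j=x_j$. A ball of radius $r\geq h$ contains at most $(3r/h)^d$ of these points.

We first check that the OT map from $f_\theta$ to $\lambda$ is close to the identity. The Sobolev--Poincar\'e inequality gives $\|\psi_j-\beta h^d\|_{H^{-1}}^2\lesssim\|\psi_j\|_{2d/(d+2)}^2\leq h^{d+2}$. The $\theta_j$ are independent and centered, so by \eqref{eq:negative},
\[
\E\int|T_0(x)-x|^2f_\theta(x)\,dx=\E W_2^2(f_\theta,\lambda)\leq2\tau^2\sum_j\|\psi_j-\beta h^d\|_{H^{-1}}^2\lesssim h^2.
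\]
We have $f_\theta\geq1-2\tau$ with $\tau\to0$, and $|x-x_j|\leq\sqrt d\,h$ on $\Omega_j$. The triangle inequality now gives, for large $m$ and some constant $C_1\geq1$,
\[
\Big(\E\sum_j\int_{\Omega_j}|\widehat T(x)-x_j|^2\,dx\Big)^{1/2}\leq(1+\delta)\sqrt\eps+C_1h=:r\sqrt{\frac d{d+2}}.
\]
This defines $r$. It lies in $[h,r_0]$ when $\eps_0$ is small and $m$ is large. By Lemma~\ref{lem:ball} and $0\leq\psi_j\leq1$,
\[
\E\sum_j\int u\Big(\frac{\widehat T-x_j}r\Big)\psi_j\geq\beta\,(u_*(0)-\delta)-\frac1{2d\omega_d}\cdot\frac d{d+2}\geq\mathcal E_d-(1+u_*(0))\,\delta.
\]
Lemma~\ref{lem:main} thus yields
\[
\E W_2^2(\widehat T_\#f_\theta,\lambda)\geq\frac{\mathcal E_d-(3+2u_*(0))\,\delta}{1+\delta}\cdot\frac{r^{2-d}}m.
\]
Finally, $\mathcal E_d\,r^{2-d}=c_d\,((1+\delta)\sqrt\eps+C_1h)^{2-d}$ and $h\leq2\Lambda h_m$. We bound the worst-case risk by its average over $\theta$, use \eqref{eq:projection}, and replace $\delta$ by a smaller number. \qed

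\subsection{Proofs of Theorem~\ref{thm:frontier} and Corollary~\ref{cor:separation}}
We begin with two lemmas. For $0<r\leq1$, let $K_rv(y):=\E\,v(F(y+rU))$. The law of $U$ is invariant under sign changes of coordinates, so $K_re_k=\chi(\pi rk)e_k$. In particular $K_r$ is self-adjoint, and if $Z$ has density $p$ then $F(Z+rU)$ has density $K_rp$. We write $K_r\delta_z$ for the density of $F(z+rU)$. Since $F$ is $1$-Lipschitz, $K_r$ preserves $\cl^\alpha(A)$ for $\alpha<1$, and $W_2(K_rp,\lambda)\leq W_2(p,\lambda)$.

Define $\Sigma(r):=\sum_{k\neq0}\chi(\pi rk)^2/(\pi^2|k|^2)$. Then $r^{d-2}\Sigma(r)$ is a Riemann sum, with mesh $\pi r$, for $\pi^{-d}\int_{\R_+^d}\chi(\xi)^2|\xi|^{-2}d\xi$. The integrand is dominated by the integrable, radially decreasing function $C|\xi|^{-2}(1+|\xi|)^{-d-1}$. By Lemma~\ref{lem:ball},
\begin{align}
\label{eq:riemann}
\Sigma(r)\lesssim r^{2-d},\qquad\lim_{r\to0}r^{d-2}\Sigma(r)=\mathcal E_d.
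\end{align}

\begin{lemma}[Correcting a smoothed distribution]
\label{lem:correct}
Let $0<\alpha<1$ and $A>1$. Let $Z_1,\ldots,Z_{m'}$ be i.i.d.\ with a bounded density $p$ such that $K_rp\in\cl^\alpha(A)$. Let $\widehat q$ be the $H^{-1}$ projection of $\frac1{m'}\sum_iK_r\delta_{Z_i}$ onto $\cl^\alpha(A)$. Set $G=T_{\widehat q\to\lambda}$ and $D=\|\widehat q-K_rp\|_{H^{-1}}$. Then
\[
\E D^2\leq\|p\|_\infty\frac{\Sigma(r)}{m'},\qquad\E D^4\lesssim\Big(\frac{\Sigma(r)}{m'}\Big)^2,\qquad W_2^2(G_\#K_rp,\lambda)\leq\Gamma D^2,
\]
where $\Gamma:=\Lip(G)^2/\min\{\inf\widehat q,\ \inf K_rp\}$ is bounded by a constant.
\end{lemma}

\begin{proof}
Projection onto a closed convex set is a contraction. So $D$ is at most the $H^{-1}$ norm of the average of the independent centered vectors $K_r\delta_{Z_i}-K_rp$. The $k$th coefficient of such a vector is $\chi(\pi rk)(e_k(Z_i)-\E e_k(Z_i))$. The first bound follows from $\E e_k(Z_i)^2\leq\|p\|_\infty$. Since $|e_k|\leq2^{d/2}$, each vector has squared norm at most $2^{d+2}\Sigma(r)$, which gives the second bound. The third follows from $G_\#\widehat q=\lambda$ and \eqref{eq:negative}. Lemma~\ref{lem:stability} bounds $\Gamma$.
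\end{proof}

\begin{lemma}[Taking the noise from the input]
\label{lem:digits}
Let $\Psi:\Omega\times\Omega\to\Omega$ be built from the data. Suppose that $\Psi(\cdot,v)$ is $C$-Lipschitz for all $v$, and that $\Psi(x,\cdot)_\#\lambda$ is absolutely continuous for all $x$. Let $(X,V)\sim\mu\otimes\lambda$ be independent of the data. For every $\gamma>0$ there is an estimator $\widehat T$ such that, for all $\mu\in\cl^s$ and $\nu\in\cl^t$,
\[
\rot(\widehat T)\leq\E|\Psi(X,V)-T_0(X)|^2+\gamma,\qquad
\rvalid(\widehat T)\leq\E W_2^2\big(\Psi_\#(\mu\otimes\lambda),\nu\big)+\gamma.
\]
\end{lemma}

\begin{proof}
Let $\widehat T(x)=\Psi(\lfloor Nx\rfloor/N,\,Nx-\lfloor Nx\rfloor)$, with integer parts taken coordinatewise. Then $\widehat T_\#\mu$ is absolutely continuous. The density of $X':=(\lfloor NX\rfloor+V)/N$ is the average of $\mu$ over cubes of side $1/N$, so it is within $CN^{-\min(s,1)}$ of $\mu$ in total variation. Moreover, both $|\widehat T(X')-\Psi(X,V)|$ and $|T_0(X')-T_0(X)|$ are $O(1/N)$. All the maps take values in $\Omega$. The claims follow from the equality case of \eqref{eq:projection} once $N$ is large.
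\end{proof}

\subsubsection{The Lower Bounds}
Take $\nu=\lambda$ and regard the target sample as auxiliary randomness. Theorem~\ref{thm:lower} gives $\mvalid(\eps)\gtrsim\min\{a_m,\eps^{1-d/2}/m\}$. It also gives the lower bound in part (ii).

The same theorem recovers the known rates of \cite{hutter,nwb} for our classes. Consider any estimator for the target $\lambda$. If its worst-case OT risk is at most $h_m^2$, then Theorem~\ref{thm:lower} and \eqref{eq:projection} show that this risk is $\gtrsim a_m$. Otherwise it exceeds $h_m^2\geq a_m$. Hence $\mot\gtrsim a_m$. Any distribution estimator can be moved into $\cl^s$ while at most doubling its $W_2$ error. By Lemma~\ref{lem:stability}(ii), the minimax $W_2^2$ risk over $\cl^s$ is therefore also $\gtrsim a_m$. Applying this last fact to $\cl^t$ and $n$, with the source fixed, and using \eqref{eq:projection}, we get
\begin{align}
\label{eq:target}
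\mvalid\gtrsim b_n.
\end{align}
This completes the lower bound in part (i).

\subsubsection{The Upper Bounds}
Write $f,g$ for the densities of $\mu,\nu$. Fix $\delta\in(0,\frac12]$ and $r\in[h_m,1]$. Use Lemma~\ref{lem:pilot}(i) to build $\widetilde f$ from the first $\lceil\delta m\rceil$ source observations, and $\widetilde g$ from the target sample. Constants may now depend on $\delta$. Put
\[
P=T_{\widetilde f\to\lambda},\qquad Q=T_{\widetilde f\to\widetilde g}\circ P^{-1}.
\]
Then $Q_\#\lambda=\widetilde g$, and Lemma~\ref{lem:stability} gives $\Lip(Q)\leq C_Q$ for a constant $C_Q$. The density of $P_\#\mu$ is $p=(f/\widetilde f)\circ P^{-1}$. It belongs to $\cl^\alpha(A)$ for $\alpha=\min(s,\frac12)$ and a fixed $A$, and
\begin{align}
\label{eq:pclose}
W_2(K_rp,\lambda)\leq W_2(p,\lambda)\leq\Lip(P)\,W_2(f,\widetilde f).
\end{align}
Conditionally on $\widetilde f$, apply Lemma~\ref{lem:correct} to the points $Z_i=P(X_i)$ from the remaining $m'=m-\lceil\delta m\rceil$ observations. Let $\zeta$ be a measurable map that sends $\lambda$ to the law of $U$, and define
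\[
\Psi(x,v)=Q\circ G\circ F\big(P(x)+r\zeta(v)\big).
\]
This satisfies the hypotheses of Lemma~\ref{lem:digits}, so it suffices to bound the two risks of $\Psi$.

The law of $\Psi(X,V)$ is $Q_\#G_\#K_rp$. Therefore
\begin{align}
\label{eq:uppervalid}
W_2\big(\Psi_\#(\mu\otimes\lambda),\nu\big)\leq C_Q\sqrt\Gamma\,D+W_2(\widetilde g,g).
\end{align}
For the OT risk, note that $Q\circ P$ is the plug-in map, and that $|F(y+rU)-y|\leq r|U|$ for $y\in\Omega$. The densities $K_rp$ and $\widehat q$ are comparable, so \eqref{eq:negative} and \eqref{eq:pclose} give
\begin{align}
\label{eq:Gclose}
\|G-\mathrm{id}\|_{L^2(K_rp)}\lesssim W_2(\widehat q,\lambda)\lesssim D+W_2(f,\widetilde f).
\end{align}
Since $r\geq h_m$, we have $\E D^2\lesssim r^{2-d}/m\leq a_m$. The triangle inequality and Lemma~\ref{lem:stability}(ii) yield
\begin{align}
\label{eq:upperot}
\big(\E|\Psi(X,V)-T_0(X)|^2\big)^{1/2}\leq C_Q\,r\sqrt{\frac d{d+2}}+C\sqrt{a_m+b_n}.
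\end{align}

\paragraph{Part (i).}
Take $\delta=\frac12$ and $r=c\sqrt\eps$ with $c$ small. Suppose first that $r\geq h_m$. If the constant in the hypothesis on $\eps$ is large, \eqref{eq:upperot} is less than $\sqrt\eps$. By \eqref{eq:uppervalid}, the valid map risk is $\lesssim b_n+r^{2-d}/m$, and $r^{2-d}/m\leq a_m$. If instead $r<h_m$, use the plug-in map. Both of its risks are $\lesssim a_m+b_n$, and now $a_m\leq r^{2-d}/m$. In either case we obtain the claimed bound.

\paragraph{Part (ii).}
Here $\widetilde g=g=1$, so $Q$ is the identity, $C_Q=1$, and the terms involving the target vanish. Take $r=(1-\delta)\sqrt{\eps_m(d+2)/d}$, which lies in $[h_m,1]$ for large $m$. Since $a_m=o(\eps_m)$, the bound \eqref{eq:upperot} is less than $\sqrt{\eps_m}$ for large $m$.

By \eqref{eq:pclose} and \eqref{eq:Gclose}, the densities $p$, $K_rp$ and $\widehat q$ converge to $1$ in $W_2$, and $G$ converges to the identity in $L^2$. These limits, and the ones that follow, hold in probability and uniformly over $f\in\cl^s$. The class $\cl^\alpha(A)$ is compact in the sup norm, and bounded subsets of $C^{1+\alpha}$ are precompact in $C^1$. Hence the three densities converge uniformly, and $\Lip(G)\to1$. Thus the bounded variables $\Gamma$ and $\|p\|_\infty$ both tend to $1$. Lemma~\ref{lem:correct} and \eqref{eq:riemann} give
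\[
\E[\Gamma D^2]\leq\E D^2+\big(\E(\Gamma-1)^2\;\E D^4\big)^{1/2}\leq(1+o(1))\frac{\mathcal E_d\,r^{2-d}}{(1-\delta)m}=\frac{c_d+o(1)}{(1-\delta)^{d-1}}\cdot\frac{\eps_m^{1-d/2}}m.
\]
Together with \eqref{eq:uppervalid}, letting $\delta\to0$ proves part (ii).

\paragraph{The corollary.}
The lower bounds on $\mot$ and $\mvalid$ were proved above. The plug-in map gives $\mot\lesssim a_m+b_n$. Lemma~\ref{lem:digits} with $\Psi(x,v)=T_{\lambda\to\widetilde g}(v)$ gives $\mvalid\lesssim b_n$. If $m=n$ and $t>s$, then $b_n=o(a_n)$. By part (i), $\mvalid(\eps)\lesssim b_n$ then holds exactly when $\eps^{1-d/2}/n\lesssim b_n$, that is, when $\eps\gtrsim n^{-2/(2t+d)}$. \qed

\subsection{Proof of Lemma~\ref{lem:shear}}
Let $\mathcal P$ consist of the $d$ standard basis vectors and their sum. Any $d$ of these vectors form a basis of $\Z^d$. For each $p\in\mathcal P$, and each $b$ in an orthonormal basis of $p^\perp$, consider the vector fields $b\cos(2\pi p\cdot y)$ and $b\sin(2\pi p\cdot y)$. List all of these fields as $w_1,\ldots,w_J$. Each shear $y\mapsto y+\vartheta_jw_j(y)$ commutes with integer translations, is invertible, and has Jacobian determinant $1$. Let $\Phi_\vartheta$, for $\vartheta\in\R^J$, be their composition.

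Take two distinct points of the torus at distance $\rho$, and lift them to $y,y'\in\R^d$ with $|y-y'|=\rho$. For a unit vector $\xi$, set
\[
H(\vartheta)=\rho^{-1}\,\xi\cdot\big(\Phi_\vartheta(y)-\Phi_\vartheta(y')\big).
\]
By the mean value theorem in $y$, each derivative of $H$ is bounded on $\{|\vartheta|\leq1\}$, uniformly in $y,y',\xi$. At the origin,
\[
|\nabla H(0)|^2=\frac4{\rho^2}\sum_{p\in\mathcal P}|\operatorname{proj}_{p^\perp}\xi|^2\,\sin^2\big(\pi p\cdot(y-y')\big).
\]
The vectors in $\mathcal P$ are pairwise non-parallel, so $|\operatorname{proj}_{p^\perp}\xi|\geq c$ for at least $d$ of them. These generate $\Z^d$, so one of them satisfies $\operatorname{dist}(p\cdot(y-y'),\Z)\geq c\rho$. Hence $|\nabla H(0)|\geq c$.

There is therefore a fixed ball around the origin on which $|\nabla H|\geq c/2$ and $\Lip(\Phi_\vartheta)\leq2$. Draw $\vartheta$ from a smooth density with compact support in this ball, and let $\Phi=\Phi_\vartheta$. Taking $\xi=k/|k|$ and integrating by parts $d+1$ times in $\vartheta$ gives
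\[
\big|\E\,e^{2\pi i\,k\cdot(\Phi(y)-\Phi(y'))}\big|=\big|\E\,e^{2\pi i|k|\rho H(\vartheta)}\big|\leq C(1+|k|\rho)^{-d-1}.
\]
The integral of the right side over $y'$ in the torus is at most $C|k|^{-d}$. To finish, expand the square in the statement and use $2|v(y)v(y')|\leq|v(y)|^2+|v(y')|^2$. \qed

\subsection{Proof of Theorem~\ref{thm:lipschitz}}

\subsubsection{The Lower Bound}
The term $b_n$ comes from \eqref{eq:target}. For the other term we use the target $\lambda$ and the prior \eqref{eq:prior}, with any fixed $\psi$. Projection onto $\Omega$ does not increase the Lipschitz constant or the valid map risk, so we may assume that $\widehat T$ takes values in $\Omega$. Fix a nonnegative $u_0\in C_c^\infty(\R^d)$ that equals $1$ on the unit ball. Choose $\sigma>0$ so small that
\[
2\delta:=2^{-d-1}\sigma\beta-\sigma^2\|\nabla u_0\|_2^2>0.
\]
We apply Lemma~\ref{lem:main} with this $\delta$, with $u=\sigma u_0$, and with $r=1/\lfloor1/(4\sqrt d\,Lh)\rfloor$. If the constant $c$ in the theorem is small, then $h\leq r\leq r_0$ and $r\asymp Lh_m$.

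Let $z_j=\widehat T(x_j)$, so that $|\widehat T-z_j|\leq r/8$ on $\Omega_j$. Partition $\Omega$ into boxes of side $r$, and let $N_b$ be the number of indices $j$ with $z_j$ in box $b$. Form $\mathcal J$ by keeping the first $\min\{N_b,\lceil(r/h)^d\rceil\}$ of these indices for each box. A ball of radius $r$ meets at most $3^d$ boxes, so the hypothesis of Lemma~\ref{lem:main} holds.

We next show that $\mathcal J$ is large unless $W=W_2(\widehat T_\#f_\theta,\lambda)$ is large. Given $\theta$ and the data, couple $X\sim f_\theta$ and $Y\sim\lambda$ so that the mean of $|\widehat T(X)-Y|^2$ is $W^2$. With probability $2^{-d}$, the point $Y$ is at distance at least $r/4$ from the boundary of its box. With probability at least $1-64W^2/r^2$, we have $|\widehat T(X)-Y|<r/8$. When both events occur, $Y$ lies in the same box as the point $z_j$ for which $X\in\Omega_j$. Since $f_\theta\leq2$,
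\[
2^{-d}-\frac{64W^2}{r^2}\leq\sum_b\min\{2h^dN_b,\ r^d\}\leq2h^d|\mathcal J|.
\]
If $\E W^2\geq2^{-d-7}r^2$, then $\E W^2\gtrsim r^{2-d}/m$, because $mr^d\geq1$. Otherwise $2h^d\,\E|\mathcal J|\geq2^{-d-1}$, and Lemma~\ref{lem:main} gives
\[
(1+\delta)\,m\,r^{d-2}\,\E W^2\geq2\sigma\beta h^d\,\E|\mathcal J|-\sigma^2\|\nabla u_0\|_2^2-\delta\geq\delta.
\]
In both cases $\E W^2\gtrsim(Lh_m)^{2-d}/m=L^{2-d}a_m$.

\subsubsection{The Upper Bound}
Build $\widetilde f$ from half of the source sample using Lemma~\ref{lem:pilot}(ii), and $\widetilde g$ from the target sample using Lemma~\ref{lem:pilot}(i). As before, let $P=T_{\widetilde f\to\lambda}$ and $p=(f/\widetilde f)\circ P^{-1}$. Then $B^{-2}\leq p\leq B^2$, and a change of variables gives $\E\|p-1\|_2^2\lesssim h_m^{2s}$.

Let $N$ be an integer with $1\leq N\leq1/h_m$. Draw $\Phi$ from Lemma~\ref{lem:shear}, independently of the samples, and set
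\[
M(y)=F(2N\Phi(y)),\qquad q=M_\#p,\qquad r=Nh_m.
\]
The map $M$ is $4N$-Lipschitz and preserves $\lambda$. Hence $B^{-2}\leq q\leq B^2$ and $\|q-1\|_\infty\leq\|p-1\|_\infty$.

\paragraph{Folding removes the fine-scale error.}
For $k\neq0$ we have $\langle q,e_k\rangle=\int(p-1)\,e_k(2N\Phi)$. The function $e_k(2N\Phi)$ is a combination, with bounded coefficients, of at most $2^d$ exponentials $e^{2\pi iNk'\cdot\Phi}$ with $k'\in\Z^d$ and $|k'|=|k|$. Lemma~\ref{lem:shear} therefore gives $\E\langle q,e_k\rangle^2\lesssim(N|k|)^{-d}h_m^{2s}$. Since $|1-\chi(\xi)|\leq\min\{2,|\xi|^2\}$, it follows from \eqref{eq:negative} that
\begin{align}
\label{eq:fine}
\E W_2^2(q,K_rq)\lesssim N^{-d}h_m^{2s}\sum_{k\neq0}\frac{\min\{1,r^4|k|^4\}}{|k|^{d+2}}\lesssim N^{-d}h_m^{2s}r^2=N^{2-d}a_m.
\end{align}

\paragraph{The remaining error can be corrected.}
Let $E$ be the event that $\|\widetilde f-f\|_2\leq h_m^{s/2}$. By Lemma~\ref{lem:pilot}(ii) and Markov's inequality, $\mathbb P(E^c)\lesssim1/m$. The function $\widetilde f-f$ has bounded H\"older norm of order $s'=\min(s,1)$, so
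\[
\|\widetilde f-f\|_\infty\lesssim\|\widetilde f-f\|_2^{2s'/(2s'+d)}.
\]
Thus there is a fixed $\alpha\in(0,1)$ such that $\|q-1\|_\infty\lesssim h_m^\alpha\leq r^\alpha$ on $E$. Averaging over a ball gives $\Lip(K_rq)\lesssim\|q-1\|_\infty/r$. Combining these two bounds shows that $K_rq\in\cl^\alpha(A)$ on $E$, for a fixed $A$.

Let $G$ be the map of Lemma~\ref{lem:correct}, built from the points $M(P(X_i))$ in the second half of the sample. Given $\widetilde f$ and $\Phi$, these points are i.i.d.\ with density $q$. The map $G$ is always $C$-Lipschitz. Using Lemma~\ref{lem:correct} on $E$, and the bound $W_2^2\leq d$ on $E^c$, we get
\begin{align}
\label{eq:coarse}
\E W_2^2(G_\#K_rq,\lambda)\lesssim\frac{r^{2-d}}m+\frac1m\lesssim N^{2-d}a_m.
\end{align}

\paragraph{The estimator.}
Define $\widehat T=T_{\lambda\to\widetilde g}\circ G\circ M\circ P$. By Lemma~\ref{lem:stability}, $\Lip(\widehat T)\leq L_0N$ for a constant $L_0\geq1$, and $\widehat T_\#\mu$ is absolutely continuous. Moreover,
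\[
W_2(\widehat T_\#\mu,\nu)\lesssim W_2(\widetilde g,g)+W_2(q,K_rq)+W_2(G_\#K_rq,\lambda).
\]
Take $N=\lfloor L/L_0\rfloor$. Then \eqref{eq:projection}, \eqref{eq:fine} and \eqref{eq:coarse} give $\rvalid(\widehat T)\lesssim b_n+L^{2-d}a_m$. \qed

\end{document}
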